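\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
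\DeclareMathOperator{\lip}{lip}

\begin{document}

\title{Growing weights in transportation cost inequalities for stochastic reaction diffusion equations on $\R$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shang and Zhang proved Talagrand's inequality for stochastic reaction diffusion equations on $\R$ with multiplicative space-time white noise, in uniform metrics with decaying spatial weights. We ask how fast the weight can grow. Suppose that the initial value is nonnegative, nonzero and compactly supported, that the coefficients are Lipschitz and vanish at zero, and that the noise coefficient is bounded and nonzero at small positive values. We show that the weight must be $O(|x|^{1/2})$ for Talagrand's inequality, $O(|x|)$ for the Poincar\'e inequality, and $O(|x|^{3/2})$ for the $L^1$-transportation cost inequality. For $[0,1]$-valued equations with $C^2$ coefficients and a uniformly concave noise coefficient, such as $u(1-u)$, all three rates are attained: the third on every finite time interval, and the first two on short time intervals. The main step is a Hardy inequality on the path space.
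\end{abstract}

\section{Introduction}

Let $E$ be a Polish space and let $d$ be a lower semicontinuous metric on $E$, possibly taking the value $+\infty$. For Borel probability measures $\nu,\mu$ on $E$ and $p\ge1$, write
\[
W_p(\nu,\mu):=\Big[\inf_\pi\int d(x,y)^p\,\pi(\mathrm{d}x,\mathrm{d}y)\Big]^{1/p},
\qquad
H(\nu|\mu):=\int\log\frac{\mathrm{d}\nu}{\mathrm{d}\mu}\dd\nu
\]
for the Wasserstein distance and the relative entropy. Here $\pi$ ranges over the couplings of $\nu$ and $\mu$, and $H(\nu|\mu)=+\infty$ unless $\nu\ll\mu$.

\begin{definition}
The measure $\mu$ satisfies $T_p$ for the metric $d$ if $W_p(\nu,\mu)^2\le 2CH(\nu|\mu)$ for some constant $C$ and every $\nu$. The inequality $T_2$ is called Talagrand's inequality.
\end{definition}

We study the law, on a time interval $[0,T]$, of the solution of
\begin{equation}\label{spde}
\left\{
\begin{aligned}
\partial_tu(t,x)&=\tfrac12\partial_x^2u(t,x)+b(u(t,x))+\sigma(u(t,x))\dot W(t,x),\quad x\in\R,\\
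u(0,x)&=u_0(x),
\end{aligned}
\right.
\end{equation}
where $\dot W$ is a space-time white noise on $(\Omega,\mathcal F,\PP)$, with augmented filtration $\{\mathcal F_t\}$. For Lipschitz $b$ and bounded Lipschitz $\sigma$, Li, Shang and Zhang \cite{LSZ} proved $T_2$ for a metric built from the distances
\[
d_w(\xi,\xi')=\sup_{t\le T,\ x\in\R}w(x)|\xi(t,x)-\xi'(t,x)|
\]
with $w(x)=e^{-\lambda|x|}$. Their estimate is uniform in $\lambda\in(0,1]$, so it also gives $w\equiv1$. Over their whole class of equations the weight cannot be taken unbounded: for $b=0$ and $\sigma=1$, the variable $u(T,x)$ is Gaussian with a variance independent of $x$.

The aim of this paper is to find the largest possible weight when the solution is localized, that is, when $u_0$ has compact support and $b(0)=\sigma(0)=0$. For nonzero $u_0\ge0$, and $\sigma$ nonzero at small positive values, we prove that $T_2$ forces $w(x)=O(|x|^{1/2})$. We then show that $T_2$ does hold with $w(x)=(1+|x|)^{1/2}$, for small $T$, in a class of equations that includes
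\begin{equation}\label{kpp}
\partial_tu=\tfrac12\partial_x^2u+\beta u(1-u)+u(1-u)\dot W,\qquad 0\le u_0\le1,\quad \beta\in\R.
\end{equation}
For the same equations and times, the critical exponent is $1$ for the Poincar\'e inequality and $3/2$ for $T_1$. Thus, for exponents in $(1/2,1]$, the law has Gaussian concentration and a spectral gap, but does not satisfy $T_2$.

\medskip
Talagrand \cite{T} proved $T_2$ for Gaussian measures, and its relations with other functional inequalities were developed in \cite{OV,BGL}. It was extended to Wiener space in \cite{FU} and to laws of diffusions in \cite{DGW}. For reaction diffusion equations on a bounded interval, Boufoussi and Hajji \cite{BH} and Khoshnevisan and Sarantsev \cite{KS} treated the $L^2$ metric, and \cite{KS} also treated the uniform metric for additive noise. Shang and Zhang \cite{SZ1} obtained the uniform metric for multiplicative noise. Random initial values were considered in \cite{WZ}, and invariant measures recently in \cite{SZ2}. We know of no earlier inequality of this kind for \eqref{spde} with an unbounded weight.

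\medskip
The proofs in \cite{SZ1,LSZ} couple two solutions through Girsanov's theorem and use a deterministic bound on $w|\sigma(u)|$. No such bound exists for a growing weight, since the solution can be of order one arbitrarily far from the origin. Roughly speaking, to reach the point $L$ it has to cross $L^2$ boxes of length $L^{-1}$ and duration of order $L^{-2}$, and each box costs a factor $e^{-CL}$ in probability. The total cost $L^3$ accounts for the exponent $3/2$. Doubling the final height takes only one more box, and this accounts for the exponents $1$ and $1/2$.

The converse requires control of all subsets of these rare events, which is provided by a Hardy inequality (Proposition \ref{hardy}). To prove it we bound certain solutions of the linearized equation by a concave function of $u$. There is no classical It\^o formula for such a function. We therefore replace it by a minimum of tangent lines, whose intercepts are random fields chosen to match the noise. The passage from the Hardy inequality to the Poincar\'e inequality and $T_2$ follows ideas of Bakry, Barthe, Cattiaux and Guillin \cite{BBCG}, Cattiaux and Guillin \cite{CG}, and Cattiaux, Guillin and Wu \cite{CGW}.

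\medskip
Section 2 states the results, and Section 3 collects moment estimates. Section 4 proves the restrictions on the weight. Section 5 contains the Hardy inequality, and Section 6 proves the inequalities with the critical weights.

\medskip
Convention on constants. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $b,\sigma,u_0,T$. The symbol $\iint$ denotes integration over $[0,T]\times\R$.

\section{Statement of the main results}

Let $p_t(x,y)=(2\pi t)^{-1/2}e^{-(x-y)^2/(2t)}$, let $P_t$ be the heat semigroup, and put $\cA=\partial_t-\frac12\partial_x^2$. An equation $\cA\xi=r+n\dot W$ always means $\xi(t)=P_t\xi(0)+\cI(r)(t)+\cZ(n)(t)$, where
\begin{align*}
\cI(r)(t,x)&=\int_0^t\!\!\int_\R p_{t-s}(x,y)r(s,y)\dd y\dd s,\\
\cZ(n)(t,x)&=\int_0^t\!\!\int_\R p_{t-s}(x,y)n(s,y)\,W(\mathrm{d}s,\mathrm{d}y).
\end{align*}
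Let $C_{tem}$ be the space of continuous functions $f$ for which all the norms $\sup_x e^{-\lambda|x|}|f(x)|$, $\lambda>0$, are finite. The first two hypotheses below are those of \cite{LSZ}.
\begin{itemize}
\item[(\textbf{H1})] $b$ is Lipschitz, with constant $L_b$.
\item[(\textbf{H2})] $\sigma$ is bounded and Lipschitz, with constant $L_\sigma$.
\item[(\textbf{H3})] $b(0)=\sigma(0)=0$, and $\sigma$ has no zero in some interval $(0,\rho]$. The function $u_0$ is continuous, nonnegative, not identically zero, and supported in some interval $[-r_0,r_0]$.
\item[(\textbf{H4})] $u_0\le1$ and $b(1)=\sigma(1)=0$. On $[0,1]$, the functions $b,\sigma$ are $C^2$ and $\sigma''<0$.
\end{itemize}
Under (\textbf{H1})--(\textbf{H3}), equation \eqref{spde} has a unique solution with paths in $E=C([0,T],C_{tem})$, see \cite{S}. We denote its law by $\mu$. Under (\textbf{H4}) the solution stays in $[0,1]$, so the values of $b,\sigma$ outside this interval are irrelevant. In particular \eqref{kpp} is covered.

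A \emph{weight} is a positive, continuous, even function $w$ that is nondecreasing on $[0,\infty)$. We write
\[
\|\xi\|_w=\sup_{t\le T,\ x\in\R}w(x)|\xi(t,x)|,\qquad w_\theta(x)=(1+|x|)^\theta,
\]
and we let $T_p(w)$ stand for $T_p$ with the metric $d_w$. A \emph{cylindrical function} has the form $F=f(u(t_1,x_1),\dots,u(t_n,x_n))$, with distinct points $(t_i,x_i)$ and $f\in C_b^1(\R^n)$. The norm of its gradient dual to $\|\cdot\|_w$ is $|\nabla F|_w=\sum_i|\partial_if|/w(x_i)$. We say that the Poincar\'e inequality $P(w)$ holds if there is a constant $C$ such that
\[
\Var F\le C\,\E|\nabla F|_w^2\quad\text{for all cylindrical }F.
\]

\begin{theorem}\label{lower}
Assume {\rm(\textbf{H1})--(\textbf{H3})}. Let $T>0$ and let $w$ be a weight. Then, as $|x|\to\infty$:
\begin{itemize}
\item[(i)] $T_2(w)$ implies $w(x)=O(|x|^{1/2})$;
\item[(ii)] $P(w)$ implies $w(x)=O(|x|)$;
\item[(iii)] $T_1(w)$ implies $w(x)=O(|x|^{3/2})$.
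\end{itemize}
\end{theorem}

\begin{theorem}\label{upper}
Assume {\rm(\textbf{H1})--(\textbf{H4})}. There is $T_0>0$, depending only on $b$ and $\sigma$, such that $\mu$ satisfies $T_2(w_{1/2})$ and $P(w_1)$ whenever $T\le T_0$. It satisfies $T_1(w_{3/2})$ for every $T>0$.
\end{theorem}

Each of the three inequalities passes from $w$ to any weight bounded by a multiple of $w$. This gives a complete classification for short times.

\begin{corollary}
Assume {\rm(\textbf{H1})--(\textbf{H4})} and $T\le T_0$. For every weight $w$,
\begin{gather*}
T_2(w)\iff w=O(|x|^{1/2}),\qquad P(w)\iff w=O(|x|),\\
T_1(w)\iff w=O(|x|^{3/2}).
\end{gather*}
\end{corollary}

\begin{remark}
The field $u(\kappa^4t,\kappa^2x)$ solves \eqref{spde} with coefficients $\kappa^4b$ and $\kappa\sigma$. For these coefficients the corollary therefore holds whenever $\kappa^4T\le T_0$. In particular, on every finite time interval there are equations attaining all three bounds of Theorem \ref{lower}. We do not know whether the condition $T\le T_0$ can be removed for fixed coefficients.
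\end{remark}

\section{Moment estimates}

Let $\cH$ be the Hilbert space of predictable fields $r$ with $\E\iint r^2<\infty$, and let $\cH_-=\{r:e^{-|x|}r\in\cH\}$. We use the following standard facts about the linear equation
\begin{equation}\label{lin}
\cA\xi=\alpha\xi+r+\beta\xi\dot W,
\end{equation}
where $\alpha,\beta$ are bounded and predictable, $r\in\cH_-$, and $\xi(0)$ is deterministic, bounded and continuous. It has a unique solution in $\cH_-$, given by Picard iteration, and this solution has a continuous version. Uniqueness also holds up to a stopping time. Moreover,
\begin{equation}\label{pos}
\xi(0)\ge0\ \text{ and }\ r\ge0\quad\Longrightarrow\quad \xi\ge0 .
\end{equation}
For bounded data continuous in $x$, \eqref{pos} is the nonnegativity theorem of \cite[Section 2]{S}. The general case follows by truncating and mollifying the data, since the corresponding solutions converge in $\cH_-$.

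Let $\lambda\ge1$ and $\gamma\ge2\lambda^2$, and let $\omega>0$ satisfy $\omega(x)\le e^{\lambda|x-y|}\omega(y)$ for all $x,y$. Put $\omega_t=e^{-\gamma t}\omega$ and
\[
|\xi|_t=\|\omega_t\xi(t)\|_{L^\infty(\R)}+\|\omega_t\xi(t)\|_{L^8(\R)} .
\]
The inequality $\lambda|z|\le z^2/(4t)+\lambda^2t$ gives
\begin{equation}\label{ker}
\omega_t(x)p_{t-s}(x,y)\le\sqrt2\,e^{-\gamma(t-s)/2}\,p_{2(t-s)}(x,y)\,\omega_s(y).
\end{equation}
The next two lemmas are variants of estimates in \cite{SZ1,LSZ}.

\begin{lemma}\label{conv}
There is a constant $C_T$, independent of $\lambda,\gamma,\omega$, such that for predictable $n$ and $t\le T$,
\[
\E\sup_{s\le t}|\cZ(n)|_s^8\le C_T\,\E\int_0^t|n|_s^8\dd s .
\]
\end{lemma}

\begin{proof}
The factorization formula \cite{DZ} reads $\cZ(n)(t)=c\int_0^t(t-s)^{-4/5}P_{t-s}Y(s)\dd s$, where
\[
Y(s,y)=\int_0^s\!\!\int_\R(s-r)^{-1/5}p_{s-r}(y,z)n(r,z)\,W(\mathrm{d}r,\mathrm{d}z).
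\]
The kernel $s^{-2/5}p_{2s}(0,z)^2$ is integrable on $[0,T]\times\R$. By \eqref{ker} and the Burkholder--Davis--Gundy (BDG) and Jensen inequalities,
\[
\E\int_0^t\|\omega_sY(s)\|_{L^8}^8\dd s\le C_T\,\E\int_0^t\|\omega_sn(s)\|_{L^8}^8\dd s .
\]
By \eqref{ker} again, $|\cZ(n)|_t\le C_T\int_0^t(t-s)^{-\frac45-\frac1{16}}\|\omega_sY(s)\|_{L^8}\dd s$. H\"older's inequality finishes the proof, because $(\frac45+\frac1{16})\frac87<1$.
\end{proof}

\begin{lemma}\label{linest}
Let $\omega=w_1$ or $\omega=e^{-|x|}$. The solution of \eqref{lin} satisfies
\[
\E\sup_{t\le T,\,x\in\R}\omega(x)^2\xi(t,x)^2\le C|\xi|_0^2+C\,\E\iint\omega^2r^2,
\]
where $C$ depends only on $T$ and the bounds on $\alpha,\beta$.
\end{lemma}

\begin{proof}
Take $\lambda=1$, $\gamma=2$, and put $R_t=\int_0^t\int_\R\omega^2r^2$. By \eqref{ker},
\[
|\cI(r)|_t\le C\int_0^t(t-s)^{-1/4}\|\omega r(s)\|_{L^2}\dd s\le CR_T^{1/2},
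\qquad |\cI(\alpha\xi)|_t\le C\int_0^t|\xi|_s\dd s .
\]
Lemma \ref{conv} and Gronwall's argument, applied to the Picard iterates, give
\[
\E\sup_{t\le T}|\xi|_t^8\le C|\xi|_0^8+C\,\E R_T^4 .
\]
By linearity it remains to treat $\xi(0)=0$. Following Lenglart \cite{Le}, we stop the source when $R_t$ reaches a level $a>0$ and obtain
\[
\PP\Big(\sup_t|\xi|_t^2>a\Big)\le\PP(R_T\ge a)+Ca^{-4}\,\E(R_T\wedge a)^4 .
\]
Integration over $a\in(0,\infty)$ gives the result.
\end{proof}

Under (\textbf{H1})--(\textbf{H3}), $u$ solves \eqref{lin} with $r=0$, $\alpha=b(u)/u$ and $\beta=\sigma(u)/u$, where $0/0=0$. Hence $u\ge0$, and
\begin{equation}\label{defN}
\cN:=\|u\|_{w_1}=\sup_{t\le T,\,x\in\R}(1+|x|)u(t,x)\quad\text{satisfies}\quad \E\cN^2<\infty .
\end{equation}
Under (\textbf{H4}), applying \eqref{pos} to $1-u$ gives $u\le1$.

\begin{lemma}\label{tail}
Assume {\rm(\textbf{H1})--(\textbf{H4})}. For every $T>0$ there is $c>0$ such that $\E\exp(c\|u\|_{w_{3/2}}^2)<\infty$.
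\end{lemma}

\begin{proof}
We use weighted moment norms as in \cite{CK}. Fix $y\in\R$ and $q\ge2$. Take $\lambda=q$, $\omega(x)=e^{-q|x-y|}$ and $\gamma=Aq^2$ with $A\ge2$. Put $N=\sup_{t,x}\omega_t(x)\|u(t,x)\|_{L^q(\Omega)}$, which is finite. The BDG constant in $L^q$ is at most $2\sqrt q$, so \eqref{ker} yields
\[
N\le\sqrt2\,e^{-q(|y|-r_0)}+C\big(\gamma^{-1}+\sqrt q\,\gamma^{-1/4}\big)N .
\]
Fix $A$, independent of $q$ and $y$, so large that the last term is at most $N/2$. For large $|y|$ and $q=|y|/(4AT)$ we get $\|u(t,y)\|_{L^q(\Omega)}\le Ce^{-q|y|/2}$. Therefore
\[
\PP\big(u(t,y)>|y|^{-3}\big)\le e^{-c|y|^3},\qquad t\le T.
\]

Since $\sigma$ is bounded, the increments of $\cZ(\sigma(u))$ are sub-Gaussian with variance parameter $C(|t-t'|^{1/2}+|x-x'|)$. On the box $[0,T]\times[y-1,y+1]$ with $|y|\ge r_0+2$, the fields $P_tu_0$ and $\cI(b(u))$ have deterministic H\"older bounds. By chaining, the $\frac15$-H\"older seminorm of $u$ on this box exceeds $|y|^2$ with probability at most $Ce^{-c|y|^4}$. A union bound over a grid of mesh $|y|^{-25}$ shows that $u\le C|y|^{-3}$ on the box, outside an event of probability $Ce^{-c|y|^3}$.

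Since $u\le1$, only boxes with $|y|\ge cs^{2/3}$ can cause $\|u\|_{w_{3/2}}>s$. Summing over integers $y$ gives $\PP(\|u\|_{w_{3/2}}>s)\le Ce^{-cs^2}$ for large $s$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Choose $x_0\in\R$ and $a\in(0,\rho/4]$ with $u_0(x_0)>a$. Put $\delta=\frac12\min\{T,1\}$. For a large integer $L$, let $\Delta=\delta L^{-2}$ and
\[
U_k(t)=L\int_{x_0+k/L}^{x_0+(k+1)/L}u(t,x)\dd x,\qquad k\ge0 .
\]

\begin{lemma}\label{step}
There is a constant $C_1$ with the following property for all large $L$. If $\tau\le T-\Delta$ is a stopping time, $k\ge0$ and $l\in\{k,k+1\}$, then on $\{U_k(\tau)\ge a\}$,
\[
\PP\Big(\max_{\tau\le t\le\tau+\Delta}U_l(t)\ge2a\ \Big|\ \mathcal F_\tau\Big)\ge e^{-C_1L}.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_\tau$ and put $v(t,x)=u(\tau+t/L^2,\,x_0+(k+x)/L)$ for $t\le\delta$. For a new white noise $W'$,
\[
\cA v=L^{-2}b(v)+L^{-1/2}\sigma(v)\dot W',\qquad v\ge0,\qquad \int_0^1v(0,x)\dd x\ge a .
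\]
Let $J=[l-k,l-k+1]$. The event in question is $G=\{\max_{t\le\delta}\int_Jv(t,x)\dd x\ge2a\}$.

Let $\Q$ be the Girsanov measure under which $W'$ has drift $KL^{1/2}\operatorname{sgn}(\sigma(v))\one_J$, where $K$ will be chosen below. Then $H(\Q|\PP)\le K^2L$. For $L^2\ge L_b$ we have $L^{-2}b(v)+v\ge0$. The mild form for the semigroup $e^{-t}P_t$ thus gives
\begin{equation}\label{vlow}
v(t)\ge e^{-1}P_tv(0)+e^{-1}K\,\cI\big(|\sigma(v)|\one_J\big)(t)+\zeta(t),
\end{equation}
where the stochastic convolution $\zeta$ satisfies $\sup_{t,x}\EQ\zeta(t,x)^2\le C/L$.

On the rectangle $S=[\delta/2,\delta]\times J$, the first term of \eqref{vlow} is at least $2c_1$, for a constant $c_1\in(0,a)$ depending only on $a$ and $\delta$. For large $L$, with $\Q$-probability at least $1/2$ we have both
\[
\big|\{(t,x)\in S:|\zeta(t,x)|>c_1\}\big|\le\delta/8
\quad\text{and}\quad
\Big|\int_J\zeta(\delta,x)\dd x\Big|\le a .
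\]
Suppose that these bounds hold and $G$ fails. By Markov's inequality, $v\le4a$ on a subset of $S$ of measure at least $\delta/4$. So $c_1\le v\le4a$ on a subset of measure at least $\delta/8$. Integrating \eqref{vlow} over $J$ at time $\delta$, we find
\[
2a>e^{-1}K\,\frac\delta8\,\min_{[c_1,4a]}|\sigma|\ \inf_{0<s\le1,\ y\in J}P_s\one_J(y)-a .
\]
By (\textbf{H3}), this is false for a sufficiently large $K$ independent of $L$. Hence $\Q(G)\ge1/2$. The entropy inequality $\Q(G)\log(1/\PP(G))\le H(\Q|\PP)+\log2$ completes the proof.
\end{proof}

\begin{lemma}\label{flat}
For every large $L$ there is $t_L\le T$ such that $V=\max_{t\le t_L}U_{L^2}(t)$ satisfies
\[
\PP(V\ge2a)\ge e^{-C_1L^3},\qquad \PP(V\ge a)\le e^{2C_1L}\,\PP(V\ge2a),\qquad \PP(V\ge a)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put $V_i=\max_{t\le\delta+i\Delta}U_{L^2}(t)$ for $0\le i\le L^2$. For large $L$ we have $U_0(0)\ge a$. Applying Lemma \ref{step} with $l=k+1$ at $L^2$ successive hitting times gives $\PP(V_0\ge2a)\ge e^{-C_1L^3}$.

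The numbers $\PP(V_i\ge a)$ therefore lie in $[e^{-C_1L^3},1]$. So there is $i<L^2$ with
\[
\PP(V_{i+1}\ge a)\le e^{C_1L}\,\PP(V_i\ge a).
\]
Lemma \ref{step} with $l=k=L^2$ gives $\PP(V_i\ge a)\le e^{C_1L}\PP(V_{i+1}\ge2a)$. Take $V=V_{i+1}$. The last assertion follows from \eqref{defN}.
\end{proof}

We now prove the theorem. Regard $V$ as a function on $E$, and put $A=\{V\ge2a\}$, $B=\{V\ge a\}$ and $\bar w=w(x_0+L)$. The function $V$ is $1/\bar w$-Lipschitz for $d_w$. Hence $d_w\ge a\bar w$ on $A\times B^c$.

\medskip
(i) Let $\nu=(1-2\mu(B))\mu+2\mu(B)\mu(\,\cdot\,|A)$. Then $2\mu(B)\le\nu(A)\le3\mu(B)$. Every coupling of $\nu$ and $\mu$ gives $A\times B^c$ mass at least $\nu(A)-\mu(B)\ge\mu(B)$, so
\[
W_2(\nu,\mu)^2\ge a^2\bar w^2\mu(B).
\]
The density of $\nu$ is at most $1$ outside $A$ and at most $3e^{2C_1L}$ on $A$. Thus $H(\nu|\mu)\le CL\mu(B)$, and $T_2(w)$ gives $\bar w^2\le CL$.

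\medskip
(ii) Let $C_P$ be the constant in $P(w)$. In the definition of $V$, replace the integral by Riemann sums, and the maximum by $k^{-1}\log\sum_{j\le k}\exp(k\,\cdot)$ over $k$ equally spaced times. This exhibits $V$ as a pointwise limit of smooth functions of finitely many coordinates, with $|\nabla\cdot|_w\le1/\bar w$. Hence
\[
\Var\chi(V)\le C_P\bar w^{-2}\,\E\chi'(V)^2,\qquad\chi\in C_b^1(\R).
\]
Let $v\ge a$ and $s=4\sqrt{C_P}/\bar w$. Let $\chi$ increase from $0$ to $1$ on $[v,v+s]$, with $|\chi'|\le2/s$. Since $\mu(V\ge v)\le1/2$,
\[
\tfrac12\mu(V\ge v+s)\le\Var\chi(V)\le\tfrac14\mu(V\ge v).
\]
Iteration gives $2^{\lfloor a/s\rfloor}\le\mu(B)/\mu(A)\le e^{2C_1L}$, and so $\bar w\le CL$.

\medskip
(iii) For $\nu=\mu(\,\cdot\,|A)$ we have $W_1(\nu,\mu)\ge a\bar w/2$ and $H(\nu|\mu)\le C_1L^3$. Hence $T_1(w)$ gives $\bar w^2\le CL^3$.

\medskip
These bounds hold for all large integers $L$. Since $w$ is even and nondecreasing on $[0,\infty)$, Theorem \ref{lower} follows. \qed

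\section{A Hardy inequality on the path space}

In this section (\textbf{H1})--(\textbf{H4}) hold and $T\le1$. For a cylindrical function $F$, put
\[
\Gamma(F)=\sum_iu(t_i,x_i)\,|\partial_if| .
\]

\begin{proposition}\label{hardy}
There is $T_0\in(0,1]$, depending only on $b,\sigma$, with the following property. If $T\le T_0$, there are constants $C,R_0$ such that
\[
R\,\E F\le C\,\E\Gamma(F)
\]
for all $R\ge R_0$ and all cylindrical $F\ge0$ that vanish on $\{\cN<R\}$.
\end{proposition}

For the four lemmas below, fix a cylindrical $F$ that is bounded away from zero and has $\E F=1$. Let $\mathrm{d}\Q=F\dd\PP$. The spaces $\cH$ and $\cH_-$ are the same for $\PP$ and $\Q$. By martingale representation, there is $h\in\cH$ such that
\[
F=1+\iint\E[F|\mathcal F_t]\,h(t,x)\,W(\mathrm{d}t,\mathrm{d}x).
\]
Under $\Q$, the noise $\widetilde W(\mathrm{d}t,\mathrm{d}x)=W(\mathrm{d}t,\mathrm{d}x)-h\dd t\dd x$ is white.

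For $r\in\cH_-$, let $\eta[r]$ be the solution of the linearized equation
\[
\cA\eta=b'(u)\eta+r+\sigma'(u)\eta\dot W,\qquad\eta(0)=0,
\]
and write $DF(\eta)=\sum_i\partial_if\cdot\eta(t_i,x_i)$. Bismut's integration by parts formula \cite{Bi} takes the form
\begin{equation}\label{ibp}
\E\Big[F\iint\zeta\dd W\Big]=\E\,DF\big(\eta[\sigma(u)\zeta]\big),\qquad\zeta\in\cH .
\end{equation}
Indeed, let $\zeta$ be bounded with bounded support, and let $u^\epsilon$ solve \eqref{spde} with the additional drift $\epsilon\sigma(u^\epsilon)\zeta$. By Girsanov's theorem,
\[
\E\Big[F(u^\epsilon)\exp\Big(-\epsilon\iint\zeta\dd W-\frac{\epsilon^2}2\iint\zeta^2\Big)\Big]
\]
does not depend on $\epsilon$. Also $(u^\epsilon-u)/\epsilon\to\eta[\sigma(u)\zeta]$ in $L^2(\Omega)$ at each point. Differentiation at $\epsilon=0$ gives \eqref{ibp}, which extends to $\cH$ by Lemma \ref{linest}. This argument applies to every cylindrical function.

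By Lemma \ref{linest} and the Riesz representation theorem, there is a field $\psi$ with $e^{|x|}\psi\in\cH$ such that
\begin{equation}\label{adj}
\E\,DF(\eta[r])=\EQ\iint\psi r,\qquad r\in\cH_- .
\end{equation}
The left side of \eqref{ibp} equals $\EQ\iint h\zeta$. Therefore
\begin{equation}\label{hpsi}
h=\sigma(u)\psi .
\end{equation}

The first lemma shows that a square integrable drift can keep a stochastic convolution uniformly small.

\begin{lemma}\label{confine}
Let $D$ be a predictable set, let $\alpha,\beta$ be predictable with $|\alpha|,|\beta|\le A\one_D$, and let $\varepsilon\in(0,1]$. There are a continuous adapted field $z$ and a predictable field $g$ such that
\begin{gather*}
\cA z=g+(\alpha z+\beta)\dot{\widetilde W},\qquad z(0)=0,\qquad|z|\le\varepsilon,\\
\sup_{t,x}\EQ g(t,x)^2\le C,\qquad\EQ\iint g^2\le C\,\EQ\iint\one_D .
\end{gather*}
The constant $C$ depends only on $A$ and $\varepsilon$.
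\end{lemma}

\begin{proof}
Choose a nonnegative $\vartheta\in C_c^\infty((\frac12,2))$ such that the functions $\vartheta_i(s)=\vartheta(2^is)$, $i\ge0$, sum to one on $(0,1]$. For predictable $n$ with $|n|\le2A\one_D$, put
\[
y_i(t,x)=\int_0^t\!\!\int_\R\vartheta_i(t-s)p_{t-s}(x,y)n(s,y)\,\widetilde W(\mathrm{d}s,\mathrm{d}y).
\]
The kernel is smooth and vanishes near $s=t$. So $y_i$ has a smooth version, whose derivatives are obtained by differentiating the kernel. The kernels of $y_i$, $\partial_xy_i$ and $\cA y_i$ are $\vartheta_ip$, $\vartheta_i\partial_xp$ and $\vartheta_i'p$. Their squared $L^2$ norms are at most $C2^{-i/2}$, $C2^{i/2}$ and $C2^{3i/2}$.

Let $\chi$ be smooth, with $\chi(v)=v$ for $|v|\le1$, $|\chi|\le2$, $|\chi'|\le1$ and $\chi''$ bounded. Set
\[
\varepsilon_i=\frac{\varepsilon}{25}2^{-i/8},\qquad z[n]=\sum_{i\ge0}\varepsilon_i\chi(y_i/\varepsilon_i).
\]
Then $z[n]$ is continuous and $|z[n]|\le\varepsilon$. For the norm $\sup_{t,x}e^{-\gamma t}\|n(t,x)\|_{L^2(\Q)}$, the map $n\mapsto z[n]$ has Lipschitz constant at most $C\sum_i2^{-i/4}\exp(-\gamma2^{-i-1})$. This tends to zero as $\gamma\to\infty$. Hence $n\mapsto\alpha z[n]+\beta$ has a fixed point in the set $\{|n|\le2A\one_D\}$. Fix this $n$ and put $z=z[n]$.

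By the chain rule and Duhamel's formula, $\varepsilon_i\chi(y_i/\varepsilon_i)=y_i+\cI(g_i)$, where
\[
g_i=\big(\chi'(y_i/\varepsilon_i)-1\big)\cA y_i-\frac1{2\varepsilon_i}\chi''(y_i/\varepsilon_i)(\partial_xy_i)^2 .
\]
Put $Y_i=2^{i/4}|y_i|+2^{-i/4}|\partial_xy_i|+2^{-3i/4}|\cA y_i|$. The field $g_i$ vanishes unless $Y_i\ge\varepsilon2^{i/8}/25$. On that set,
\[
|g_i|\le C2^{3i/4}Y_i^2\le C2^{-i/4}Y_i^{10}.
\]
The three normalized stochastic integrals in $Y_i$ have quadratic variations at most $k_i*\one_D$. Here $*$ is space-time convolution, and $k_i\ge0$ is deterministic with $\|k_i\|_{L^1}\le C$. Since $k_i*\one_D\le C$, the BDG inequality gives
\[
\EQ g_i^2\le C2^{-i/2}\,\EQ(k_i*\one_D)^{10}\le C2^{-i/2}\,\EQ(k_i*\one_D).
\]
By Minkowski's inequality, $g=\sum_ig_i$ satisfies both stated bounds. Finally, $\sum_iy_i$ is the stochastic convolution of $n=\alpha z+\beta$, so $z$ solves the equation.
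\end{proof}

Next we show that a minimum of local supersolutions of the linearized equation can be tested against $\psi^+$.

\begin{lemma}\label{kato}
Let $\Psi_j\in\cH_-$ be finitely many continuous fields, bounded below by a positive constant, with bounded deterministic initial values. Suppose that
\[
\cA\Psi_j=b'(u)\Psi_j+S_j+\big(\sigma'(u)\Psi_j+N_j\big)\dot W,
\]
where $S_j\in\cH_-$ and $N_j$ is bounded and predictable. Put $\Psi=\min_j\Psi_j$. Suppose that there are $S\in\cH_-$ and a constant $\delta_0>0$ such that, for each $j$,
\[
N_j=0\quad\text{and}\quad S_j\ge S\qquad\text{on }\{\Psi_j<\Psi+\delta_0\}.
\]
Then
\[
\EQ\iint\psi^+S\le\E\sum_i|\partial_if|\,\Psi(t_i,x_i).
\]
\end{lemma}

\begin{proof}
The fields $e_k=(S+k)^-+\sum_j(S_j+k)^-$ tend to zero in $\cH_-$ as $k\to\infty$. The hypotheses are preserved if we add $\eta[e_k]\ge0$ to every $\Psi_j$, and add $e_k$ to $S$ and to every $S_j$. By Lemma \ref{linest} the conclusion passes to the limit. So we may assume that $S,S_j\ge-k$ for some constant $k$.

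For $l>0$, put $s_l=(S^+\wedge l)\one_{\{\psi>0,\ |x|\le l\}}$. Let $\eta$ solve
\[
\cA\eta=\big(b'(u)-S^-/\Psi\big)\eta+s_l+\sigma'(u)\eta\dot W,\qquad\eta(0)=0 .
\]
Thus $\eta=\eta[r]$ with $r=s_l-S^-\eta/\Psi$. By \eqref{pos} we have $\eta\ge0$, and by Lemma \ref{linest} we have $\|\eta\|_{w_1}<\infty$ a.s. Since $\Psi$ is bounded away from zero, $(\eta-\Psi)^+$ has compact support a.s. So $\sup_x(\eta-\Psi)^+(t,x)$ is continuous in $t$, and it vanishes at $t=0$. Let $\tau$ be the first time it reaches $\delta_0/2$, or $T$ if there is no such time.

Put $\xi_j=\Psi_j-\eta$, so that
\[
\cA\xi_j=b'(u)\xi_j+(S_j-r)+\big(\sigma'(u)\xi_j+N_j\big)\dot W .
\]
On $\{\Psi_j<\Psi+\delta_0\}$ we have $N_j=0$ and
\[
S_j-r\ge-\frac{S^-}\Psi(\Psi-\eta)\ge-\frac{S^-}\Psi\,\xi_j .
\]
Outside this set and before time $\tau$, we have $\xi_j\ge\delta_0/2$. There $N_j/\xi_j$ is bounded, and $S_j-r\ge-(k+l)\ge-2(k+l)\xi_j/\delta_0$. Up to time $\tau$, therefore, $\xi_j$ solves an equation \eqref{lin} with bounded coefficients and a nonnegative source. By \eqref{pos}, $\xi_j\ge0$ on $[0,\tau]$ for every $j$. It follows that $\tau=T$ and $0\le\eta\le\Psi$.

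Consequently $r\ge s_l-S^-$ on $\{\psi>0\}$, while $r\le0$ on $\{\psi\le0\}$. By \eqref{adj},
\[
\EQ\iint\psi^+(s_l-S^-)\le\EQ\iint\psi r=\E\,DF(\eta)\le\E\sum_i|\partial_if|\,\Psi(t_i,x_i).
\]
Let $l\to\infty$.
\end{proof}

For $M\ge1$, define
\[
m_t=\int_\R h^+(t,x)\dd x,\qquad
\tau_M=\inf\Big\{t:\int_0^t\one_{\{m_s>M\}}\dd s>0\Big\}\wedge T .
\]
Then $\tau_M$ is a stopping time, and $m_t\le M$ for almost every $t\le\tau_M$. The following lemma is the central estimate.

\begin{lemma}\label{key}
There are $T_0=T_0(b,\sigma)\in(0,1]$ and $C=C(b,\sigma,u_0)$ such that, for $T\le T_0$ and $M\ge1$,
\[
M\,\Q(\tau_M<T)\le C\,\E\Gamma(F)+C .
\]
\end{lemma}

\begin{proof}
Until the last line, the constants in this proof depend only on $b$ and $\sigma$. By (\textbf{H4}), on $[0,1]$ we have $\sigma(v)\ge c\min\{v,1-v\}$, and hence $|b|\le C\sigma$.

\medskip
\emph{Step 1: tangent lines.} Fix $c_0>0$ so small that $\varphi(v)=(1+c_0v)\sigma(v)$ satisfies $\varphi''<0$ on $[0,1]$. For $a\in(0,1)$, put
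\[
\ell_a(v)=\varphi(a)+\varphi'(a)(v-a),\qquad G_a(v)=\varphi'(a)\sigma(v)-\sigma'(v)\ell_a(v).
\]
Then $G_a(a)=c_0\sigma(a)^2$ and $G_a'=-\sigma''\ell_a$. Hence
\begin{equation}\label{Gest}
|G_a(v)-c_0\sigma(a)^2|\le C|v-a|\big(\sigma(a)+|v-a|\big),\qquad v\in[0,1].
\end{equation}
Fix $\delta>0$ so small that, for every $a$, the interval $I_a=\{v:|v-a|\le\delta\sigma(a)\}$ lies in $(0,1)$ and
\begin{equation}\label{onI}
\tfrac12\sigma(a)\le\sigma(v)\le2\sigma(a),\qquad G_a(v)\ge\tfrac34c_0\sigma(a)^2,\qquad v\in I_a .
\end{equation}
For $v\in[0,1]\setminus I_a$, both $\sigma(a)$ and $\sigma(v)$ are at most $C|v-a|$. By uniform concavity, there is $c_1>0$ with
\begin{equation}\label{offI}
\ell_a(v)\ge\varphi(v)+c_1\sigma(v)^2+c_1\sigma(a)^2,\qquad v\in[0,1]\setminus I_a .
\end{equation}

Let $a(\cdot)$ solve $a'=\sigma(a)$ with $a(0)=\frac12$. For a small $\delta_1>0$, put $a_j=a(j\delta_1)$, $j\in\mathbb Z$. Write $\sigma_j,\ell_j,G_j,I_j$ for $\sigma(a_j),\ell_{a_j},G_{a_j},I_{a_j}$. For small $\delta_1$ we have $a_{i+1}-a_i\le2\delta_1\sigma_i$, so $\ell_i-\varphi\le C\delta_1^2\sigma_i^2$ on $[a_i,a_{i+1}]$. We can therefore fix $\delta_1$ and $\varepsilon\in(0,1]$ such that $[a_i,a_{i+1}]\subset I_i$ and
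\begin{equation}\label{best}
\ell_i(v)+\varepsilon\sigma_i^2\le\varphi(v)+c_1\sigma(v)^2,\qquad v\in[a_i,a_{i+1}].
\end{equation}
We also require $2\varepsilon\le c_1$, $4\varepsilon L_\sigma\le c_0$ and $4\varepsilon\max_{[0,1]}\sigma\le1$. Since $\ell_j\ge\varphi\ge\sigma$, estimates \eqref{onI} and \eqref{offI} give
\begin{equation}\label{lowl}
\ell_j(v)-\varepsilon\sigma_j^2\ge\max\big\{\tfrac12\sigma(v),\ \varepsilon\sigma_j^2\big\},\qquad v\in[0,1].
\end{equation}
If $v\in I_j$, then $|\int_{a_j}^v\mathrm{d}s/\sigma(s)|\le2\delta$. Hence each point lies in at most $1+4\delta/\delta_1$ of the intervals $I_j$.

\medskip
\emph{Step 2: random intercepts.} Fix an integer $J\ge1$. Put $\hat u=(u\vee a_{-J})\wedge a_J$, and let $D_j=\{\hat u\in I_j\}$ for $|j|\le J$. These sets cover $\Omega\times[0,T]\times\R$. Since $|u-\hat u|\le C\sigma(\hat u)$, we have $|u-a_j|\le C\sigma_j$ on $D_j$. So $|G_j(u)|\le C\sigma_j^2$ there, by \eqref{Gest}.

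Lemma \ref{confine} with $D=D_j$ provides fields $z_j,g_j$ such that $|z_j|\le\varepsilon$ and
\[
\cA z_j=g_j-n_jh+n_j\dot W,\qquad n_j=\big(\sigma'(u)z_j-\sigma_j^{-2}G_j(u)\big)\one_{D_j}.
\]
Define
\[
\Phi_j=\ell_j(u)+\sigma_j^2z_j,\qquad\Phi=\min_{|j|\le J}\Phi_j .
\]
By \eqref{lowl}, $\Phi_j\ge\max\{\frac12\sigma(u),\varepsilon\sigma_j^2\}$. On $D_j$ we have $\Phi_j\le C\sigma_j$, so $\Phi\le C\sigma(\hat u)$. We claim that
\begin{equation}\label{gap}
\Phi_j\ge\Phi+\varepsilon\sigma_j^2\quad\text{outside }D_j .
\end{equation}
Choose $i$ with $|i|\le J$ and $\hat u\in[a_i,a_{i+1})$. If $u<\hat u$ then $i=-J$, and if $u>\hat u$ then $i=J$. The slopes of the lines $\ell_j$ decrease with $j$, so in all cases $(\ell_j-\ell_i)(u)\ge(\ell_j-\ell_i)(\hat u)$. If $\hat u\notin I_j$, then \eqref{offI} and \eqref{best} show that the right side is at least $2\varepsilon\sigma_j^2+\varepsilon\sigma_i^2$. This proves \eqref{gap}.

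Because $\ell_j$ is affine, no It\^o formula is needed to compute
\[
\cA\Phi_j=\varphi'(a_j)b(u)+\sigma_j^2(g_j-n_jh)+\big(\varphi'(a_j)\sigma(u)+\sigma_j^2n_j\big)\dot W .
\]
By the choice of $n_j$, the coefficient of $\dot W$ equals $\sigma'(u)\Phi_j$ on $D_j$. Since $|b(u)|\le C\sigma(u)\le C\Phi_j$, there is a constant $\Lambda\ge0$ such that $\varphi'(a_j)b(u)-b'(u)\Phi_j\ge-\Lambda\Phi_j$.

For $k\ge1$, put
\[
\kappa_t=\min\Big\{1,\ k\int_0^t\one_{\{m_s>M\}}\dd s\Big\},\qquad K_t=e^{\Lambda t}(1+\kappa_t)\in[1,2e^\Lambda].
\]
These processes are Lipschitz in $t$, and $K'\ge\Lambda K+\kappa'$. Lemma \ref{kato} applies to $\Psi_j=K\Phi_j$, with $\delta_0=\varepsilon\min_{|j|\le J}\sigma_j^2$ and
\[
S=\tfrac12\kappa'\sigma(u)+K\min_{|j|\le J,\ \hat u\in I_j}\sigma_j^2(g_j-n_jh).
\]
It gives
\begin{equation}\label{tested}
\EQ\iint\psi^+S\le C\,\E\sum_i|\partial_if|\,\sigma(\hat u(t_i,x_i)).
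\end{equation}

\medskip
\emph{Step 3: the limit $J\to\infty$.} Call $j\in\{-J,\dots,J\}$ a boundary index if $I_j$ contains $a_{-J}$ or $a_J$, and an interior index otherwise. Put $s_J=\max\{\sigma_{-J},\sigma_J\}$, which tends to zero. There are at most $C$ boundary indices. Each of them satisfies $\sigma_j\le2s_J$, and $\sigma(\hat u)\le4s_J$ on $D_j$.

For an interior index we have $D_j=\{u\in I_j\}$, and $-n_j\ge c_0/2$ on $D_j$ by \eqref{onI}. On $D_j\cap\{\psi>0\}$, identity \eqref{hpsi} then gives
\[
\psi\,\sigma_j^2(g_j-n_jh)\ge\frac{\sigma_j^2}{\sigma(u)}\Big(g_jh+\frac{c_0}2h^2\Big)\ge\frac{c_0}{16}\sigma(u)h^2-\frac2{c_0}\sigma_jg_j^2 .
\]
Considering the index that attains the minimum in $S$, we obtain
\begin{align*}
\psi^+S\ge{}&\tfrac12\kappa'h^++\tfrac{c_0}{16}\sigma(u)(h^+)^2\one_{\{\sigma(\hat u)>4s_J\}}\\
&-C\sum_{j\text{ interior}}\sigma_jg_j^2-Cs_J^2\sum_{j\text{ boundary}}|\psi|\,(|g_j|+|h|).
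\end{align*}
The last sum has expected integral bounded uniformly in $J$, because $e^{|x|}\psi$ and $h$ belong to $\cH$ and $\sup_{t,x}\EQ g_j^2\le C$. Its contribution therefore vanishes as $J\to\infty$. For the interior sum, Lemma \ref{confine} and the bounded overlap of the intervals $I_j$ give
\[
\sum_{j\text{ interior}}\sigma_j\,\EQ\iint g_j^2\le C\,\EQ\iint\sum_j\sigma_j\one_{\{u\in I_j\}}\le C\,\EQ\iint\sigma(u).
\]
Also $\iint\kappa'h^+\ge M\kappa_T$, and $\kappa_T\uparrow\one_{\{\tau_M<T\}}$ as $k\to\infty$. Put $\cG=\EQ\iint\sigma(u)(h^+)^2$, which is finite. Let $J\to\infty$ and then $k\to\infty$ in \eqref{tested}. Using $\sigma(u)\le L_\sigma u$, we arrive at
\begin{equation}\label{defect}
M\,\Q(\tau_M<T)+\cG\le C\,\E\Gamma(F)+C\,\EQ\iint u .
\end{equation}

\medskip
\emph{Step 4: the total mass.} We have $\E u(t,x)\le e^{L_bt}P_tu_0(x)$, and $F$ is bounded. So $q(t)=\EQ\int_\R u(t,x)\dd x$ is bounded on $[0,T]$. Under $\Q$,
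\begin{equation}\label{underQ}
\cA u=b(u)+\sigma(u)h+\sigma(u)\dot{\widetilde W}.
\end{equation}
Since $2\sigma(u)h\le\sigma(u)(h^+)^2+L_\sigma u$, we get $q(t)\le\|u_0\|_{L^1}+\cG+C\int_0^tq(s)\dd s$. Gronwall's inequality gives
\[
\EQ\iint u\le CT\big(\|u_0\|_{L^1}+\cG\big).
\]
For $T\le T_0(b,\sigma)$, the resulting multiple of $\cG$ is absorbed by the left side of \eqref{defect}. The lemma follows.
\end{proof}

Before the time $\tau_M$, the solution travels a distance of order at most $M$, in the following sense.

\begin{lemma}\label{reach}
There is $C_2=C_2(b,\sigma,u_0)$ such that $\EQ[\cN\one_{\{\tau_M=T\}}]\le C_2M$ for all $M\ge1$.
\end{lemma}

\begin{proof}
Fix $y\in\mathbb Z$. Use the norms $|\cdot|_t$ of Section 3 with $\lambda=M$, $\omega(x)=e^{-M|x-y|}$ and $\gamma=AM^2$, where $A\ge2$. The process $X_t=\sup_{s\le t\wedge\tau_M}|u|_s$ is bounded, since $0\le u\le1$. By \eqref{underQ}, for $t\le\tau_M$,
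\[
0\le u(t)\le P_tu_0+\cI(L_bu+L_\sigma uh^+)(t)+\widetilde{\cZ}\big(\sigma(u)\one_{[0,\tau_M]}\big)(t),
\]
where $\widetilde{\cZ}$ is the stochastic convolution against $\widetilde W$. By \eqref{ker} and the bound $m_s\le M$,
\begin{align*}
|\cI(L_bu+L_\sigma uh^+)|_t&\le C\int_0^te^{-\gamma(t-s)/2}\Big(1+\frac M{\sqrt{t-s}}\Big)|u|_s\dd s\\
&\le C\big(\gamma^{-1}+M\gamma^{-1/2}\big)X_t .
\end{align*}
Fix $A$, independent of $M$ and $y$, so that this is at most $X_t/2$. Lemma \ref{conv} yields $\EQ X_t^8\le C|u|_0^8+C\int_0^t\EQ X_s^8\dd s$. Hence $\EQ X_T\le Ce^{-M(|y|-r_0)}$. For $|y|\ge2(A+1+r_0)M$, it follows that
\[
\EQ\sup_{t\le\tau_M,\ |x-y|\le1}u(t,x)\le Ce^{AM^2+M-M(|y|-r_0)}\le Ce^{-|y|/2}.
\]
Multiply by $2+|y|$ and sum over these $y$. At the remaining points $x$, we have $(1+|x|)u\le CM$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hardy}]
We may assume that $\E F=1$. Apply the preceding lemmas to $\frac14+\frac34F$. The corresponding measure satisfies $\Q(\cN\ge R)\ge\frac34$. Take $M=R/(4C_2)$, which is at least $1$ for large $R$. Lemma \ref{reach} gives $\Q(\cN\ge R,\ \tau_M=T)\le\frac14$, and so $\Q(\tau_M<T)\ge\frac12$. Lemma \ref{key} now gives $R\le C\,\E\Gamma(F)+C$. The last constant is absorbed when $R\ge R_0$.
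\end{proof}

\section{Proof of Theorem \ref{upper}}

Assume $T\le T_0$ in Steps 1--4. Fix a dense sequence of distinct points $(t_i,x_i)$ in $[0,T]\times\R$, and put
\[
\cN_n=\Big(\frac1n\sum_{i\le n}\big((1+|x_i|)u(t_i,x_i)\big)^{2n}\Big)^{1/(2n)} .
\]
Then $\cN_n\le\cN$ and $\cN_n\to\cN$. Where $\cN_n>0$, it is a smooth function of the coordinates, with $\Gamma(\cN_n)=\cN_n$ and $|\nabla\cN_n|_{w_1}\le1$. In Steps 1--3, $F$ is an arbitrary cylindrical function.

\medskip
\emph{Step 1: consequences of the Hardy inequality.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$, and supported in $[\frac12,4]$. For $2^{k-1}\ge R_0$, apply Proposition \ref{hardy} to $F^2\chi(2^{-k}\cN_n)$ and let $n\to\infty$. This gives
\begin{equation}\label{dyadic}
2^k\,\E\big[F^2;\ 2^k\le\cN<2^{k+1}\big]\le C\,\E\big[|F|\Gamma(F)+F^2;\ 2^{k-1}\le\cN\le2^{k+2}\big].
\end{equation}
Since $u\le1$, we have $\Gamma(F)\le\cN^{1/2}|\nabla F|_{w_{1/2}}$. Summing \eqref{dyadic} over $k$ and using Young's inequality, we obtain
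\begin{equation}\label{H1}
\E[\cN F^2]\le C\,\E|\nabla F|_{w_{1/2}}^2+C\,\E F^2 .
\end{equation}
We also have $\Gamma(F)\le\cN|\nabla F|_{w_1}$. Divide \eqref{dyadic} by $2^k$ and sum over $2^k\ge K$, where $K\ge\max\{1,2R_0\}$ is a power of two. With $C$ independent of $K$,
\begin{equation}\label{H2}
\E[F^2;\ \cN\ge K]\le C\,\E\big[|F|\,|\nabla F|_{w_1}\big]+CK^{-1}\E F^2 .
\end{equation}

\medskip
\emph{Step 2: a Poincar\'e inequality with a random constant.} We show that
\begin{equation}\label{WP}
\Var F\le C\,\E\big[(1+\cN)^2|\nabla F|_{w_1}^2\big].
\end{equation}
Write $F=\E F+\iint\zeta\dd W$ and put $\eta=\eta[\sigma(u)\zeta]$. By \eqref{ibp},
\[
\Var F=\E\,DF(\eta)\le\E\big[|\nabla F|_{w_1}\|\eta\|_{w_1}\big].
\]
The process $A_t=1+\sup_{s\le t,\,x}(1+|x|)u(s,x)$ is adapted, nondecreasing and left continuous. It satisfies $w_1\sigma(u(t))\le L_\sigma A_t$. On $\{A_T\le2^k\}$, the field $\eta$ coincides with $\eta_k=\eta[\sigma(u)\zeta\one_{\{A_t\le2^k\}}]$. By Lemma \ref{linest},
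\[
\E\frac{\|\eta\|_{w_1}^2}{A_T^2}\le\sum_{k\ge1}4^{1-k}\,\E\|\eta_k\|_{w_1}^2\le C\,\E\iint\zeta^2A_t^2\sum_{k:\,2^k\ge A_t}4^{-k}\le C\Var F .
\]
Since $A_T=1+\cN$, the Cauchy--Schwarz inequality gives \eqref{WP}.

\medskip
\emph{Step 3: proof of $P(w_1)$.} We combine a local inequality with a bound at infinity, as in \cite{BBCG}. Let $\E F=0$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,K]$, vanishes on $[2K,\infty)$, and satisfies $|\chi'|\le2/K$. Apply \eqref{WP} to $F\chi(\cN_n)$ and let $n\to\infty$, using \eqref{defN}. We get
\[
\Var\big(F\chi(\cN)\big)\le CK^2\,\E|\nabla F|_{w_1}^2+C\,\E[F^2;\ \cN\ge K].
\]
Moreover, $(\E F\chi(\cN))^2=(\E F(1-\chi(\cN)))^2\le\E[F^2;\cN\ge K]$. Together with \eqref{H2}, this yields
\[
\E F^2\le CK^2\,\E|\nabla F|_{w_1}^2+C\,\E\big[|F|\,|\nabla F|_{w_1}\big]+CK^{-1}\E F^2 .
\]
Taking $K$ large and applying Young's inequality proves $P(w_1)$.

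\medskip
\emph{Step 4: proof of $T_2(w_{1/2})$.} This is the restricted logarithmic Sobolev argument of \cite{CG,CGW}, which builds on \cite{BGL}. We give the details because our norm is not Euclidean and the marginals need not have densities.

Equip $\R^n$ with the norm $\|y\|=\max_{i\le n}w_{1/2}(x_i)|y_i|$. Let $\mu_n$ be the law of $(u(t_i,x_i))_{i\le n}$. The squared norm of this vector is at most $\cN$. All constants below are independent of $n$. Since $|\nabla F|_{w_1}\le|\nabla F|_{w_{1/2}}$, estimate \eqref{H1} and Step 3 give
\begin{equation}\label{CP}
\int(1+\|y\|^2)\big(f-\mu_n(f)\big)^2\dd\mu_n\le C\int(\lip f)^2\dd\mu_n
\end{equation}
for $f\in C_b^1$. Here $\lip f(y)$ is the limit, as $r\downarrow0$, of the Lipschitz constant of $f$ on the ball of radius $r$ about $y$. By mollification, \eqref{CP} holds for all bounded Lipschitz $f$.

Let $f$ be bounded and Lipschitz with $\mu_n(f)=0$. For $t\in(0,1]$, put
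\[
f_t(y)=\min_z\Big\{f(z)+\frac{\|y-z\|^2}{2t}\Big\},
\]
and let $D_t(y)$ be the largest distance from $y$ to a minimizer. The function $D_t$ is upper semicontinuous. Using minimizers as competitors at nearby points and at later times gives
\[
\lip f_t\le D_t/t,\qquad\partial_tf_t\le-D_t^2/(2t^2),
\]
the second inequality holding for almost every $t$. Averaging the competitor $z$ over $\mu_n$ gives $tf_t(y)\le\|y\|^2+\E\cN$.

For $\epsilon\in(0,1]$, put $G(t)=\mu_n(e^{\epsilon tf_t})$ and $\varrho=e^{\epsilon tf_t}/G(t)$. Suppose that $G(t)\ge1$, so that $\log\varrho(y)\le\|y\|^2+\E\cN$. Taylor's formula at $s=1$ gives
\[
s^2\log s^2-s^2+1\le(2+\log^+s^2)(s-1)^2 .
\]
Also $(1-\mu_n(\sqrt\varrho))^2\le\Var_{\mu_n}(\sqrt\varrho)$. Applying \eqref{CP} to $\sqrt\varrho$, we obtain
\[
\mu_n(\varrho\log\varrho)\le C\int(1+\|y\|^2)(\sqrt\varrho-1)^2\dd\mu_n\le C_3\epsilon^2\mu_n(\varrho D_t^2).
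\]
Fix $\epsilon=\min\{1,1/(2C_3)\}$. For almost every $t$ with $G(t)\ge1$,
\[
t^2\frac{\mathrm{d}}{\mathrm{d}t}\frac{\log G(t)}t=\mu_n(\varrho\log\varrho)+\epsilon t^2\mu_n(\varrho\,\partial_tf_t)\le\Big(C_3\epsilon^2-\frac\epsilon2\Big)\mu_n(\varrho D_t^2)\le0 .
\]
The function $t^{-1}\log G(t)$ is locally Lipschitz, and its upper limit at $0$ is nonpositive because $f_t\le f$. Hence $G(1)\le1$. The variational formula for entropy gives $\epsilon\nu_n(f_1)\le H(\nu_n|\mu_n)$ for every probability measure $\nu_n$ on $\R^n$. By Kantorovich duality,
\[
W_2(\nu_n,\mu_n)^2\le\frac2\epsilon H(\nu_n|\mu_n).
\]

Now let $\nu$ be a probability measure on $E$, with marginals $\nu_n$. Then $H(\nu_n|\mu_n)\le H(\nu|\mu)$. The norms above define continuous pseudometrics $d_n$ on $E$ that increase to $d_{w_{1/2}}$. By disintegration, optimal couplings of the marginals lift to couplings $\pi_n$ of $\nu$ and $\mu$ with $\pi_n(d_n^2)\le2H(\nu|\mu)/\epsilon$. The sequence $\pi_n$ is tight. Any weak limit point $\pi$ is a coupling with $\pi(d_k^2)\le2H(\nu|\mu)/\epsilon$ for every $k$. Monotone convergence proves $T_2(w_{1/2})$.

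\medskip
\emph{Step 5: proof of $T_1(w_{3/2})$.} Here $T$ is arbitrary, and we use the Gaussian integrability criterion of \cite{DGW,BV}. Leaving the common mass of $\nu$ and $\mu$ in place gives
\[
W_1(\nu,\mu)\le\int\|\xi\|_{w_{3/2}}\,|\nu-\mu|(\mathrm{d}\xi).
\]
The weighted Pinsker inequality of Bolley and Villani \cite{BV} states that, for measurable $\phi\ge0$,
\[
\int\phi\dd|\nu-\mu|\le\Big(1+\log\int e^{\phi^2}\dd\mu\Big)^{1/2}\sqrt{2H(\nu|\mu)} .
\]
Take $\phi=\sqrt c\,\|\cdot\|_{w_{3/2}}$, with $c$ from Lemma \ref{tail}. This completes the proof of Theorem \ref{upper}. \qed

\end{document}
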